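# A Short Proof that Denseness Characterizes Approximation of the Bayes Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinwart, Hush, and Scovel showed that, for suitable convex losses of order $p$, a linear function class approximates the Bayes risk of every admissible distribution with marginal $\mu$ exactly when it is dense in $L_p(\mu)$. We give a short, self-contained proof of this theorem under its original assumptions. Each direction is obtained by integrating one pointwise inequality, and no continuity property of the risk is needed. We also show that for $p=1$ the self-calibration assumption can be omitted.

## 1 Introduction

Given a loss $L: X\times Y\times\mathbb R\to[0,\infty]$ and a distribution P on $X\times Y$, the quality of a measurable predictor $f:X\to\mathbb R$ is expressed by its *risk*

$$\mathcal R_{L,\mathrm P}(f):=\int_{X\times Y}L\big(x,y,f(x)\big)\,d\mathrm P(x,y).$$

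The infimum over all measurable $f$ is the *Bayes risk* $\mathcal R^*_{L,\mathrm P}$. A learning method that selects its predictors from a class $F$ can only be consistent if $F$ is *$(L,\mathrm P)$-rich*, that is, if

$$\mathcal R^*_{L,\mathrm P,F}:=\inf_{f\in F}\mathcal R_{L,\mathrm P}(f)=\mathcal R^*_{L,\mathrm P}. \tag{1}$$

Steinwart, Hush, and Scovel [1] gave sufficient and necessary conditions for (1) and combined them into a characterization by denseness in $L_p$, see [1, Thm. 8]. A textbook account of the subject is [2, Sect. 5.5]. For Lipschitz convex classification losses, sufficiency also appears in [3, Lem. 24]. For convex distance-based losses, convergence of risks is compared with $L_p$-convergence in [4].

In [1], sufficiency rests on three lemmas. A subsequence argument and Fatou's lemma show that the risk is lower semicontinuous. Applying this to both $L$ and an auxiliary loss shows that it is continuous on $L_p$. A separate truncation argument then reduces measurable predictors to bounded ones. Necessity is derived from the calibration theory of [5] after completing the $\sigma$-algebra.

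In this work we replace the three lemmas by a single convex combination. The idea comes from the classical estimate for convex functions that are bounded above near a point, see [6, Ch. I, Lem. 2.1]. Quoting that result would still leave the truncation to be done. Instead we let the weight of the combination depend on $x$, so that one inequality does both jobs. We are not aware of an earlier proof along these lines. For necessity we keep the test distributions of [1], and the gain there is more modest: their risk can be estimated directly, which removes the calibration theory and the completion. The kernel-specific results of [1] are not treated here.

Section 2 fixes the notation. The results are stated in Section 3 and proved in Section 4.

## 2 Preliminaries: Nemitski Losses and Inner Risks

We use the terminology of [1]. Throughout, $X$ is a measurable space and $Y\subset\mathbb R$ is closed. We write $\mathrm P_X$ for the marginal of P on $X$, and $\|f\|_p:=(\int|f|^p\,d\mathrm P_X)^{1/p}$ for $p\in(0,\infty)$.

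**Definition 1.** *A* loss *is a measurable map $L:X\times Y\times\mathbb R\to[0,\infty]$. Convexity and continuity of $L$ refer to its last argument. It is a* Nemitski loss *if*

$$L(x,y,t)\le b(x,y)+h(|t|),\qquad (x,y,t)\in X\times Y\times\mathbb R, \tag{2}$$

*for some measurable $b:X\times Y\to[0,\infty)$ and some increasing $h:[0,\infty)\to[0,\infty)$. We add* of order $p$ *if $h(t)=ct^p$ for some $c>0$, and* P-integrable *if $b\in L_1(\mathrm P)$.*

Suppose now that $L$ does not depend on $x$. The *inner risk* of a distribution Q on $Y$ is

$$\mathcal C_{L,\mathrm Q}(t):=\int_Y L(y,t)\,d\mathrm Q(y),\qquad t\in\mathbb R.$$

As in [1], a minimizer of $\mathcal C_{L,\mathrm Q}$ is required to have finite inner risk. When there is exactly one minimizer $t^*$, the *self-calibration function* takes the form

$$\delta_{\max,L}(\varepsilon,\mathrm Q):=\inf\big\{\mathcal C_{L,\mathrm Q}(t)-\mathcal C_{L,\mathrm Q}(t^*):|t-t^*|\ge\varepsilon\big\}.$$

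A distribution P is of *type* $\{\mathrm Q_1,\mathrm Q_2\}$ if $\mathrm P(\,\cdot\,|x)\in\{\mathrm Q_1,\mathrm Q_2\}$ for $\mathrm P_X$-almost all $x$.

## 3 Main Results

We state the two directions separately, since each needs only part of the assumptions. The first is the *sufficient* condition:

**Theorem 1.** *If $L$ is a convex, P-integrable Nemitski loss of order $p\in(0,\infty)$ and $F$ is a dense subset of $L_p(\mathrm P_X)$, then $F$ is $(L,\mathrm P)$-rich.*

The *necessary* condition is [1, Thm. 7], with its convexity assumption left out:

**Theorem 2.** *Let $L:Y\times\mathbb R\to[0,\infty)$ be a loss, and let $\mathrm Q_1,\mathrm Q_2$ be distributions on $Y$ whose inner risks have unique minimizers $t_1^*\ne t_2^*$. Suppose that, for some $B>0$ and $p\in(0,\infty)$,*

$$\delta_{\max,L}(\varepsilon,\mathrm Q_i)\ge B\varepsilon^p,\qquad \varepsilon>0,\ i=1,2. \tag{3}$$

*Let $\mu$ be a distribution on $X$. If a linear subspace $F\subset L_p(\mu)$ is $(L,\mathrm P)$-rich for every P of type $\{\mathrm Q_1,\mathrm Q_2\}$ with $\mathrm P_X=\mu$, then it is dense in $L_p(\mu)$.*

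Together they give the main theorem, which is [1, Thm. 8]:

**Theorem 3.** *Let $L:Y\times\mathbb R\to[0,\infty)$ be a convex Nemitski loss of order $p\in[1,\infty)$, with $b:Y\to[0,\infty)$ in (2). Let $\mathrm Q_1,\mathrm Q_2$ be distributions on $Y$ such that $b\in L_1(\mathrm Q_1)\cap L_1(\mathrm Q_2)$, their inner risks have unique minimizers $t_1^*\neq t_2^*$, and (3) holds for some $B>0$. For every distribution $\mu$ on $X$ and every linear subspace $F\subset L_p(\mu)$, these conditions are equivalent:*

*i) $F$ is $(L,\mathrm P)$-rich whenever $\mathrm P_X=\mu$ and $L$ is a P-integrable Nemitski loss of order $p$.*

*ii) $F$ is $(L,\mathrm P)$-rich whenever $\mathrm P_X=\mu$ and P is of type $\{\mathrm Q_1,\mathrm Q_2\}$.*

*iii) $F$ is dense in $L_p(\mu)$.*

From measure theory, the proofs of Theorems 1–3 use only Tonelli's theorem, one application of dominated convergence, and the denseness of simple functions in $L_p$.

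The next two propositions are not needed for Theorem 3. They cover the remaining general richness conditions of [1]. The first contains [1, Thms. 1 and 3], where the loss is continuous but possibly not convex. Its proof combines the truncation of [1] with the standard device of fast convergence in $L_p$, see [7, Thm. 4.9].

**Proposition 1.** *For a continuous, P-integrable Nemitski loss $L$, each of the following conditions makes $F$ an $(L,\mathrm P)$-rich class:*

*i) $L$ is a P-integrable Nemitski loss of order $p\in(0,\infty)$, and $F$ is a dense subset of $L_p(\mathrm P_X)$.*

*ii) Every bounded measurable function is the $\mathrm P_X$-almost sure limit of a sequence $(f_n)\subset F$ with $\sup_n\|f_n\|_\infty<\infty$.*

The second shows that Theorem 3 holds without (3) when $p=1$. It also implies [1, Thm. 6], whose conclusion is only almost sure approximation, because $L_1$-convergent sequences have almost surely convergent subsequences.

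**Proposition 2.** *If $L$ is convex and $p=1$, then Theorem 2 holds without assumption (3).*

*Example 1.* The logistic loss $L(y,t):=\ln(1+e^{-yt})$, $y=\pm1$, is convex and bounded by $\ln 2+|t|$. For $\eta:=\mathrm Q(\{1\})\in(0,1)$ its inner risk has the unique minimizer $\ln\frac{\eta}{1-\eta}$. The derivative vanishes there, so (3) fails for $p=1$. Nevertheless, Theorem 1 and Proposition 2 show that a subspace of $L_1(\mu)$ is rich for all P with $\mathrm P_X=\mu$ exactly when it is dense. This confirms a remark made after Example 6 of [1]. $\lhd$

## 4 Proofs

*Proof (of Theorem 1).* Fix a measurable $f:X\to\mathbb R$. We have to show $\mathcal R^*_{L,\mathrm P,F}\le\mathcal R_{L,\mathrm P}(f)$. For $n\ge1$ define the weight

$$\lambda_n(x):=\begin{cases}1/n&\text{if }|f(x)|\le n,\\ 1&\text{otherwise.}\end{cases}$$

The function $(1-\lambda_n)f$ is bounded, so some $f_n\in F$ satisfies $\|f_n-(1-\lambda_n)f\|_p\le n^{-2}$. Since $\lambda_n\ge1/n$, we can write

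$$f_n=(1-\lambda_n)f+\lambda_nu_n\qquad\text{with}\qquad\|u_n\|_p\le 1/n.$$

Convexity, $L\ge0$, and (2) give, for all $(x,y)$,

$$\begin{aligned}L\big(x,y,f_n(x)\big)&\le\big(1-\lambda_n(x)\big)L\big(x,y,f(x)\big)+\lambda_n(x)L\big(x,y,u_n(x)\big)\\&\le L\big(x,y,f(x)\big)+\lambda_n(x)\,b(x,y)+c\,|u_n(x)|^p .\end{aligned}$$

Integration yields

$$\mathcal R^*_{L,\mathrm P,F}\le\mathcal R_{L,\mathrm P}(f_n)\le\mathcal R_{L,\mathrm P}(f)+\int_{X\times Y}\lambda_nb\,d\mathrm P+c\,n^{-p}.$$

We have $\lambda_n\to0$ pointwise and $0\le\lambda_nb\le b\in L_1(\mathrm P)$. By dominated convergence, letting $n\to\infty$ proves the claim. □

*Proof (of Theorem 2).* For $t\ne t_i^*$ take $\varepsilon=|t-t_i^*|$ in (3). This gives

$$\mathcal C_{L,\mathrm Q_i}(t)\ge\mathcal C_{L,\mathrm Q_i}(t_i^*)+B\,|t-t_i^*|^p, \tag{4}$$

which also holds for $t=t_i^*$. Following [1], for a measurable $A\subset X$ we set

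$$\mathrm P_A:=(\mathbf 1_A\mu)\otimes\mathrm Q_1+(\mathbf 1_{X\setminus A}\mu)\otimes\mathrm Q_2,\qquad f_A:=t_1^*\mathbf 1_A+t_2^*\mathbf 1_{X\setminus A}.$$

Then $\mathrm P_A$ is of type $\{\mathrm Q_1,\mathrm Q_2\}$ with marginal $\mu$. By Tonelli's theorem and (4), every $f\in F$ satisfies

$$\begin{aligned}\mathcal R_{L,\mathrm P_A}(f)&=\int_A\mathcal C_{L,\mathrm Q_1}\big(f(x)\big)\,d\mu(x)+\int_{X\setminus A}\mathcal C_{L,\mathrm Q_2}\big(f(x)\big)\,d\mu(x)\\&\ge\mathcal R_{L,\mathrm P_A}(f_A)+B\,\|f-f_A\|_p^p .\end{aligned}$$

By richness, the infimum of the left-hand side over $F$ is at most $\mathcal R_{L,\mathrm P_A}(f_A)<\infty$. Hence $f_A$ lies in the closure $\overline F$ of $F$ in $L_p(\mu)$. The closed linear space $\overline F$ therefore contains

$$\mathbf 1_A=\frac{f_A-f_\emptyset}{t_1^*-t_2^*}$$

for every measurable $A$. Since simple functions are dense, $\overline F=L_p(\mu)$. □

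*Proof (of Theorem 3).* Every P of type $\{\mathrm Q_1,\mathrm Q_2\}$ satisfies $\int b\,d\mathrm P\le\max_i\int b\,d\mathrm Q_i<\infty$, which shows *i) ⇒ ii)*. Theorem 2 gives *ii) ⇒ iii)*, and Theorem 1 gives *iii) ⇒ i)*. □

This completes the proof of the main theorem. We turn to the two supplements.

*Proof (of Proposition 1).* Fix a measurable $f:X\to\mathbb R$ and an $m\ge1$, and put $g:=\mathbf 1_{\{|f|\le m\}}f$.

In case *i)*, choose $f_n\in F$ with $\|f_n-g\|_p^p\le2^{-n}$. Then $S:=\sum_n|f_n-g|^p$ is integrable. Thus $f_n\to g$ almost surely, and the functions $L(x,y,f_n(x))$ have the integrable majorant $b+c\,2^p(m^p+S)$. In case *ii)*, the assumption provides $f_n\in F$ with $f_n\to g$ almost surely, and $b+h(\sup_n\|f_n\|_\infty)$ is an integrable majorant.

In both cases, continuity of $L$ and dominated convergence give

$$\mathcal R^*_{L,\mathrm P,F}\le\lim_{n\to\infty}\mathcal R_{L,\mathrm P}(f_n)=\mathcal R_{L,\mathrm P}(g)\le\mathcal R_{L,\mathrm P}(f)+\int_{\{|f|>m\}\times Y}\big(b+h(0)\big)\,d\mathrm P.$$

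The last integral tends to $0$ as $m\to\infty$. □

*Proof (of Proposition 2).* Fix $\varepsilon>0$. As the minimizers are unique, there is a real $K>0$ such that $\mathcal C_{L,\mathrm Q_i}(t_i^*\pm\varepsilon)\ge\mathcal C_{L,\mathrm Q_i}(t_i^*)+K\varepsilon$ for both signs and $i=1,2$. Convexity extends this to $\mathcal C_{L,\mathrm Q_i}(t)\ge\mathcal C_{L,\mathrm Q_i}(t_i^*)+K|t-t_i^*|$ whenever $|t-t_i^*|\ge\varepsilon$. Using minimality of $t_i^*$ for the remaining $t$, we obtain

$$\mathcal C_{L,\mathrm Q_i}(t)\ge\mathcal C_{L,\mathrm Q_i}(t_i^*)+K\big(|t-t_i^*|-\varepsilon\big),\qquad t\in\mathbb R.$$

Integrating this in place of (4) gives

$$\mathcal R_{L,\mathrm P_A}(f)\ge\mathcal R_{L,\mathrm P_A}(f_A)+K\big(\|f-f_A\|_1-\varepsilon\big),\qquad f\in F.$$

Richness now implies $\inf_{f\in F}\|f-f_A\|_1\le\varepsilon$. Since $\varepsilon$ was arbitrary, $f_A\in\overline F$ for every measurable $A$, and we conclude as in the proof of Theorem 2. □
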